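\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsfonts}

\newtheorem{theorem}{\indent Theorem}[section]
\newtheorem{lemma}[theorem]{\indent Lemma}
\newtheorem{corollary}[theorem]{\indent Corollary}

\newcommand{\rrr}{\mathfrak{R}}
\newcommand{\rrrm}{\rrr^{-}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\code}{\mathcal{C}}
\newcommand{\bc}{\boldsymbol{c}}
\newcommand{\bb}{\boldsymbol{b}}
\newcommand{\bbeta}{\boldsymbol{\beta}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Err}{\mathrm{Err}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cl}{\operatorname{cl}}
\newcommand{\supp}{\operatorname{supp}}

\begin{document}

\title{Codeword-Independent Performance Under Linear-Programming and Sum-Product Decoding: A Converse Over Rings and a Zero--One Law Over Fields}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Linear codes over a finite ring with identity are considered on a memoryless channel whose output distributions have finite, nonzero pairwise divergences. Decoding is by linear programming or by a fixed number $N\ge2$ of sum-product iterations, and ties count as errors. It is proved that the error rate is independent of the transmitted codeword for every parity-check matrix if and only if the log-likelihood ratios, taken relative to the transmitted symbol, have a joint law which does not depend on that symbol. Over a finite field, any violation of this condition, however slight, yields codes in which one codeword has error probability arbitrarily close to zero and another has error probability arbitrarily close to one. Over general rings this zero--one law can fail. The two-dimensional modulation mappings which guarantee codeword-independence on AWGN and coherent flat fading channels are determined.
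\end{abstract}

\section{Introduction}
Analysis and simulation of linear codes usually assume that the all-zero codeword is sent. For binary symmetric-output channels, this was justified for \emph{sum-product} (SP) decoding in \cite{RU} and for \emph{linear-programming} (LP) decoding in \cite{Feldman}. Flanagan \cite{Flanagan} justified it for both decoders over finite rings, provided that each translation of the input alphabet is matched by a bijection of the output alphabet (an isometry, if the output is continuous); see also \cite{FSBG}.

Similar sufficient conditions are known for maximum-likelihood decoding \cite{Forney,Loeliger,HSS} and for ADMM decoders \cite{LiuDraper,WangBai}. Symmetry has also been expressed through the law of the posterior vector \cite{BB,LyuHe}. In the absence of symmetry, one averages over cosets \cite{BB} or over codewords \cite{WKP}. To our knowledge, earlier work does not determine whether symmetry is necessary under LP or SP decoding, or how large an effect a small asymmetry can have.

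Both questions are answered here for channels with finite, nonzero divergences, under LP decoding and under SP decoding with at least two iterations. A distributional form of the condition of \cite{Flanagan} is shown to be \emph{necessary and sufficient} over every finite ring with identity. Over a field, a \emph{zero--one law} is proved: the supremum, over all parity-check matrices, of the difference between the error probabilities of two codewords is either $0$ or $1$. Hence, over a field, the theorem of \cite{Flanagan} has no approximate version which is uniform over codes. Sufficiency follows from the argument of \cite{Flanagan}; the converse and the zero--one law are the new results.

\section{General Framework}
Let $\rrr$ be a ring with identity and with $q\ge2$ elements, and let $\rrrm=\rrr\setminus\{0\}$. A matrix $\cH$ over $\rrr$ defines the code $\code=\{\bc:\bc\cH^T=\boldsymbol{0}\}$. We identify $\cH$ with its Tanner graph, and write $\code_j$ for the single parity-check code on the support of row $j$. An \emph{equality check} is a check $x-x'=0$. A \emph{block} is a set of variables joined in a path by equality checks.

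The channel is memoryless, with densities $p(y|\alpha)$ on an arbitrary output space. We assume throughout that it is \emph{regular}, meaning that its Kullback--Leibler divergences satisfy
\[
0<D\big(p(\cdot|\alpha)\,\|\,p(\cdot|\beta)\big)<\infty \qquad (\alpha\ne\beta).
\]
In particular, log-likelihood ratios are almost surely finite.

Let $U=\{x\in\mathbb{R}^{\rrr}:x(0)=0\}$, with the maximum norm and open balls $B(x,r)$. Let $K\subset U$ consist of the vectors which are positive on $\rrrm$, let $\bar K$ be its closure, and let $\one\in U$ equal $1$ on $\rrrm$. Inequalities and minima of vectors are coordinatewise. If $\beta$ is sent and $y$ is received, the \emph{cost vector} $X\in U$ is
\[
X(\alpha)=\log\frac{p(y|\beta)}{p(y|\beta+\alpha)} .
\]
Its law is denoted by $\mu_\beta$. By regularity,
\begin{equation}
\E e^{-X(\alpha)}=1,\qquad 0<\E X(\alpha)<\infty\qquad(\alpha\in\rrrm).
\label{eq:basic}
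\end{equation}
On the simplex $\Delta=\{s\in\bar K:\langle s,\one\rangle\le1\}$ define
\[
\Lambda_\beta(s)=\log\E e^{-\langle s,X\rangle},\qquad X\sim\mu_\beta .
\]
Since $e^{-\langle s,x\rangle}\le\sum_{\alpha\in\rrr}e^{-x(\alpha)}$, this function is finite and continuous on $\Delta$. It is analytic in the interior, and it determines $\mu_\beta$ by uniqueness of Laplace transforms. For a real random variable $A$ we likewise write $\Lambda_A(\theta)=\log\E e^{-\theta A}$.

\section{Decoding Algorithms}
\subsection{Linear-Programming Decoder}
A \emph{point} of the decoding polytope \cite{FSBG} consists of probability vectors $f_i$ on $\rrr$ and $w_j$ on $\code_j$, such that $f_i$ is the $i$-th marginal of $w_j$ whenever variable $i$ occurs in check $j$. The decoder minimizes
\[
-\sum_i\sum_{\alpha\in\rrr} f_i(\alpha)\log p(y_i|\alpha).
\]
A codeword error occurs unless the point representing the transmitted codeword is the unique minimizer.

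\subsection{Sum-Product Decoder}
Starting from $m^0_{j\to i}\equiv1$, the decoder computes, for $k=1,\dots,N$,
\begin{align*}
m^k_{i\to j}(\alpha)&=p(y_i|\alpha)\prod_{j'\ne j}m^{k-1}_{j'\to i}(\alpha),\\
m^k_{j\to i}(\alpha)&=\sum_{\bb\in\code_j,\;b_i=\alpha}\ \prod_{l\ne i}m^k_{l\to j}(b_l),
\end{align*}
where the products run over neighbors in the Tanner graph. The final \emph{beliefs} are $g_i(\alpha)=p(y_i|\alpha)\prod_j m^N_{j\to i}(\alpha)$. A codeword error occurs unless every $g_i$ has the transmitted symbol as its unique maximizer.

\section{Main Result}
{\bf Symmetry Condition.} $\mu_\beta=\mu_0$ for every $\beta\in\rrr$.

\medskip
The condition of \cite{Flanagan} provides measure-preserving bijections $\tau_\beta$ with $p(y|\alpha)=p(\tau_\beta(y)|\alpha-\beta)$, and so implies this one. It is strictly stronger: the binary channel with transition rows $(0.8,0.1,0.1)$ and $(0.2,0.4,0.4)$ has $\mu_0=\mu_1$, but admits no such bijection.

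\begin{theorem}\label{thm:main}
Let the channel be regular. The following statements hold (a) under LP decoding, and (b) under SP decoding with any fixed number $N\ge2$ of iterations.
\begin{enumerate}
\item[(i)] If the symmetry condition holds, then for every $\cH$ the probability $\Pr(\Err\,|\,\bc)$ is the same for all codewords $\bc$.
\item[(ii)] If it fails, then some $\cH$ with entries in $\{0,1,-1\}$ has two codewords with different error probabilities.
\item[(iii)] If it fails and $\rrr$ is a field, then for every $\epsilon>0$ some $\cH$ has codewords $\bc,\bc'$ with
\[
\Pr(\Err\,|\,\bc)<\epsilon,\qquad \Pr(\Err\,|\,\bc')>1-\epsilon .
\]
\end{enumerate}
\end{theorem}

The matrices in (ii) and (iii) are built for the given channel and decoder. They may have large degrees and repeated rows, and no claim is made about any particular code ensemble.

For (ii), two test symbols are compared with one shared random threshold. An alternating sum of four success probabilities is then approximately a mean square, as in reflection positivity arguments in statistical mechanics. For (iii), a difference between two laws is converted into a difference between error exponents.

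\subsection{Steps common to both decoders}
We first prove (i), following \cite{Flanagan}. Let $\bc$ be sent, and replace $\alpha$ by $c_i+\alpha$ at each variable $i$. This maps each $\code_j$ to itself, so it preserves the polytope and the SP recursions. The transmitted word becomes $\boldsymbol{0}$. Up to a constant, the LP objective becomes the \emph{cost} $\sum_i\langle f_i,X_i\rangle$, and the SP channel messages become proportional to $e^{-X_i}$. Here the $X_i\sim\mu_{c_i}$ are independent. Under the symmetry condition their laws do not depend on $\bc$, which proves (i).

We use these translated coordinates from now on, and say that a variable has \emph{label} $\gamma$ if its cost vector has law $\mu_\gamma$. For (ii) and (iii), fix $\beta$ with $\mu_\beta\ne\mu_0$. Put
\[
\nu=\frac1q\sum_{\gamma\in\rrr}\mu_\gamma,\qquad \tilde\nu=\sum_{n\ge1}2^{-n}\nu^{*n},
\]
where $*$ denotes convolution. Let $V$ be the linear span of $\supp\nu$, and let $d$ be the mean of $\nu$. By (\ref{eq:basic}), $d\in V\cap K$.

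\begin{lemma}\label{lem:reach}
There are $\rho,C_0>0$ with the following properties. Every ball $B(v,\rho)$ with $v\in V$ contains a finite sum of points of $\supp\nu$. For each $k\ge0$, $(\nu^{*k}*\tilde\nu)(B(v,\rho))$ is bounded away from zero on bounded sets of $v\in V$. Finally, $\tilde\nu^{*k}(B(v,\rho))\ge e^{-C_0k}$ for $v\in V$ and $k\ge\max(1,\|v\|)$.
\end{lemma}
\begin{IEEEproof}
Let $(\sigma_\gamma x)(\alpha)=x(\alpha+\gamma)-x(\gamma)$. For a fixed output, adding $\gamma$ to the input applies $\sigma_\gamma$ to the cost vector. The output laws have the same null sets, so $\sigma_\gamma$ preserves $\supp\nu$. Also $\sum_{\gamma\ne0}\sigma_\gamma x=-x$. Hence the finite sums of points of $\supp\nu$ form a group. It contains a lattice spanning $V$, which gives $\rho$.

This group lies in the support of $\nu^{*k}*\tilde\nu$. The measure of $B(v,\rho)$ is thus positive and lower semicontinuous in $v\in V$, which gives the second claim. For the third, require the $j$-th partial sum to lie in $B(jv/k,\rho)$ for each $j\le k$. Each step must then hit a ball of radius $\rho$ whose center lies in $V$ and has norm at most $\rho+1$.
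\end{IEEEproof}

\begin{lemma}\label{lem:sep}
Let $\mu\ne\mu'$ be probability measures on $V$. Let $S\subseteq\rrrm$ be such that $x\mapsto x|_S$ is injective on $V$, and put $\Phi_\mu(u)=\mu\{x:x+u>0\text{ on }S\}$ for $u\in U$. Then there are $u^*\in V$ and $r>0$ such that the interval
\[
[\Phi_\mu(u^*-r\one),\,\Phi_\mu(u^*+r\one)]
\]
and the corresponding interval for $\mu'$ are at a distance $a>0$.
\end{lemma}
\begin{IEEEproof}
Each coordinate in $S$ is a nonzero functional on $V$, and has only countably many atoms under $\mu+\mu'$. So Lebesgue-almost every $u\in V$ is a continuity point of both $\Phi_\mu$ and $\Phi_{\mu'}$. It suffices to show that they do not agree almost everywhere on $V$.

Suppose that they do. Then $1_C*\delta=0$, where $C=\{x\in V:x>0\text{ on }S\}$ and $\delta$ is the reflection of $\mu-\mu'$. The cone $C$ contains $d$, and its closure contains no line. Up to a null set, it is therefore a disjoint union of finitely many simplicial cones, the $j$-th having generators $(v_{ji})_i$.

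Let $P(s)=\prod_{j,i}\langle s,v_{ji}\rangle$. Differentiating the indicator of the $j$-th cone along all of its generators gives $|\det(v_{ji})_i|$ times the unit mass $\delta_0$ at $0$. Hence $P(\partial)1_C=Q(\partial)\delta_0$, where $Q$ is the polynomial
\[
Q(s)=P(s)\sum_j\frac{|\det(v_{ji})_i|}{\prod_i\langle s,v_{ji}\rangle}.
\]
It is positive inside the dual cone of $C$, so $Q\ne0$. Now $Q(\partial)\delta=0$, so the continuous Fourier transform of $\delta$ vanishes on a dense set. Thus $\mu=\mu'$, a contradiction.
\end{IEEEproof}

The next lemma is the usual Cram\'er--Chernoff argument.

\begin{lemma}\label{lem:ld}
Let $\Lambda_Z$ and $\Lambda_{A}$ be finite near $\theta>0$, with derivatives $\Lambda_Z'(\theta)<0<\Lambda_{A}'(\theta)$. Let $A_1,\dots,A_k$ satisfy $\Lambda_{A_l}(\theta)<\Lambda_A(\theta)$. Write $\Sigma_J(A)$ for a sum of $\lfloor\tau J\rfloor$ copies of $Z$ and $J$ copies of $A$, all independent. Then for some $\tau>0$,
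\[
\frac{\sum_l\Pr(\Sigma_J(A_l)\le0)}{\Pr(\Sigma_J(A)<0)}\longrightarrow0\qquad(J\to\infty).
\]
\end{lemma}
\begin{IEEEproof}
Choose $\tau>0$ such that $\epsilon=\tau\Lambda_Z'(\theta)+\Lambda_A'(\theta)$ satisfies $0<2\theta\epsilon<\Lambda_A(\theta)-\max_l\Lambda_{A_l}(\theta)$. By Markov's inequality, the $l$-th term of the numerator is at most $\exp(\lfloor\tau J\rfloor\Lambda_Z(\theta)+J\Lambda_{A_l}(\theta))$. After tilting each summand by $e^{-\theta x}$, we have $\Sigma_J(A)/J\to-\epsilon$ in probability. So the denominator is at least
\[
(1-o(1))\exp\big(\lfloor\tau J\rfloor\Lambda_Z(\theta)+J\Lambda_A(\theta)-2\theta\epsilon J\big).
\]
The claim follows.
\end{IEEEproof}

For (iii), \emph{it suffices to make the ratio of $P=\Pr(\Err\,|\,\bc)$ to $P'=\Pr(\Err\,|\,\bc')>0$ arbitrarily small.} Indeed, fix $t$ with $e^{-t}<\epsilon$ and take $\lceil t/P'\rceil$ disjoint copies of the graph. Repeating $\bc'$ gives error probability at least $1-e^{-t}$, while repeating $\bc$ gives at most $(t+1)P/P'$.

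\subsection{Proof under linear-programming decoding}
For any word $\bbeta$ of labels, not necessarily a codeword, let $P_\cH(\bbeta)$ be the probability that some nonzero point has cost $\le0$. For a codeword, this is the error probability.

\begin{lemma}\label{lem:labels}
For each $\cH$ there are matrices $\cH_L$, extending $\cH$ by entries in $\{0,\pm1\}$, such that every word $\bbeta$ extends to a codeword $\bc_L$ of $\cH_L$ with $P_{\cH_L}(\bc_L)\to P_\cH(\bbeta)$ as $L\to\infty$.
\end{lemma}
\begin{IEEEproof}
For each check add a block of $L$ variables, and insert one of them in that check with coefficient $1$. Every word then extends to a codeword. Variables in a block have a common marginal, so the polytope is the same for all $L$, with each block acting through its total cost vector. By (\ref{eq:basic}), these totals almost surely tend to $+\infty$ on $\rrrm$. So eventually every vertex at which a new block is nonzero has positive cost. The other vertices are those of the original polytope.
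\end{IEEEproof}

For (ii) it is therefore enough to find $\cH$, with entries in $\{0,\pm1\}$, for which $P_\cH$ is not constant. For (iii) we shall need the same fact under the \emph{weak convention}, in which only a point of cost $<0$ is an error. We treat both at once. Call a point \emph{bad} if it causes an error under the chosen convention. Put $K^*=K$ for the original convention and $K^*=\bar K$ for the weak one.

\medskip
\emph{Step 1: Attachments.} For $\varphi\in\bar K$ define $\cl\varphi\in\bar K$ by
\[
(\cl\varphi)(\alpha)=\min\Big\{\sum_l\varphi(p_l):\sum_lp_l=\alpha,\ p_l\in\rrrm\Big\}.
\]
Runs of terms with zero sum may be deleted, so fewer than $q$ terms suffice. The map $\cl$ is continuous and positively homogeneous, and $\cl\varphi$ is subadditive on $\rrr$.

An \emph{attachment} is a Tanner graph with a root variable, built by the following rules.
\begin{enumerate}
\item[(A1)] Join one variable to the root by an equality check.
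\item[(A2)] Glue finitely many attachments, possibly none, at their roots.
\item[(A3)] Take one or more attachments, called \emph{inputs}, and \emph{widths} $m_k\ge q$. Make the root of input $k$ a member of a block of $m_k$ variables. Add a new root, and a check equating it to the sum of all the variables in these blocks.
\end{enumerate}
The cost vector of the root is not counted in the cost of an attachment. An attachment is \emph{alive} if it has no bad point whose root marginal is concentrated at $0$.

\begin{lemma}\label{lem:att}
A live attachment has a \emph{value} $\kappa\in U$ such that, for every $f$, the least cost of a point with root marginal $f$ is $\langle f,\kappa\rangle$.

Type (A1) is alive, with value the cost vector of its non-root variable. Type (A2) is alive exactly when all its parts are, and their values add. For type (A3), let $\varphi_k$ be the value of input $k$ plus the cost vectors of its block. The attachment is alive exactly when all inputs are alive and all $\varphi_k\in K^*$, and then
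\[
\kappa=\cl\big(\min_k\varphi_k/m_k\big).
\]
If the root's cost vector $X$ is counted, decoding succeeds exactly when the attachment is alive and $X+\kappa\in K^*$.
\end{lemma}
\begin{IEEEproof}
Only (A3) needs an argument. A bad point of an input, with zero root, extends by zeros. If a coordinate $\alpha$ violates $\varphi_k\in K^*$, place as many copies of $\alpha$ as its additive order in uniformly random positions of block $k$, and complete input $k$ optimally. This gives a bad point with zero root.

Otherwise, let $f^{(k)}$ be the common marginal of block $k$, and let $(p_{kl})$ be drawn from the distribution at the new check. The cost is at least
\[
\sum_k\langle f^{(k)},\varphi_k\rangle=\E\sum_{k,l}\varphi_k(p_{kl})/m_k\ge\langle f,\kappa\rangle .
\]
The left side shows that the attachment is alive. To attain the bound, draw $\alpha\sim f$ and take an optimal representation of $\alpha$ with fewer than $q$ terms. Assign its terms to distinct variables, in blocks attaining $\min_k\varphi_k/m_k$. Then permute each block uniformly at random, so that its marginals agree, and complete the inputs optimally.
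\end{IEEEproof}

\emph{Step 2: An offset vector.} Unless stated otherwise, labels are now independent and uniform, so that cost vectors have law $\nu$. Call $(\alpha,\gamma)\in(\rrrm)^2$ \emph{rigid} if every attachment of type (A3) almost surely satisfies $\kappa(\alpha+\gamma)=\kappa(\alpha)+\kappa(\gamma)$ when alive. Call $x\in U$ \emph{flat} if $x(\alpha+\gamma)=x(\alpha)+x(\gamma)$ for all rigid pairs.

\begin{lemma}\label{lem:offset}
There are $\eta\in(0,1)$ and an attachment $\cW$, alive with positive probability, such that $e=\E[\kappa\,|\,\cW\text{ alive}]$ has the following properties.
\begin{enumerate}
\item[1)] $e\in K$, and $e$ is flat.
\item[2)] Suppose that $t>0$ and
\begin{equation}
(1-\eta)te\le\varphi\le(1+\eta)te .
\label{eq:range}
\end{equation}
If $u$ is flat, then $u+\cl\varphi\in K^*$ if and only if $u+\varphi\in K^*$. If $\varphi$ is flat, then $\cl\varphi=\varphi$.
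\item[3)] Every vector of $V$ is flat.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
Rule (A3), with an empty input of large width, gives a value in $K$ with positive probability. So no pair $(\alpha,-\alpha)$ is rigid. For each non-rigid pair choose a witnessing attachment of type (A3), and glue these to form $\cW$. Values are integrable by (\ref{eq:basic}). Thus $e$ is finite, nonnegative and subadditive, with equality exactly on the rigid pairs. Since $e(\alpha)+e(-\alpha)>0$ and $e(-\alpha)\le(q-1)e(\alpha)$, we obtain 1).

Call a representation $\alpha=p_1+\dots+p_k$ of $\alpha\ne0$ by nonzero terms \emph{tight} if $\sum_le(p_l)=e(\alpha)$. By subadditivity, each pair $(p_1+\dots+p_{l-1},p_l)$ with $l\ge2$ is then rigid. So flat vectors are additive along tight representations.

Under (\ref{eq:range}), a representation which is optimal for $\cl\varphi$ satisfies $(1-\eta)\sum_le(p_l)\le(1+\eta)e(\alpha)$. Only finitely many representations need be considered, so for small $\eta$ it is tight. For flat $u$ we then have
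\[
(u+\cl\varphi)(\alpha)=\sum_l(u+\varphi)(p_l).
\]
Together with $\cl\varphi\le\varphi$, this proves 2).

For 3), let $x\in V$, and take $\epsilon>0$ so small that $\varphi=e+\epsilon x$ satisfies (\ref{eq:range}) with $t=1$. Glue $J$ copies of $\cW$ and $n$ attachments of type (A1), and apply (A3) with width $q$. Given that the copies are alive, their total value divided by $J$ tends to $e$ in probability. By Lemma~\ref{lem:reach}, for some $n$ the other $n+q$ cost vectors have their sum in $B(J\epsilon x,\rho)$ with positive probability. By the definition of rigidity, there are therefore vectors $\varphi'$ arbitrarily near $\varphi$ with $\cl\varphi'$ flat. Hence $\cl\varphi$ is flat.

Call $\alpha\ne0$ an \emph{atom} if its only tight representation has one term. On atoms, $\cl\varphi=\varphi$. Every $\alpha\ne0$ has a tight representation by atoms, for instance a longest tight representation. For any such representation,
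\[
\varphi(\alpha)\ge(\cl\varphi)(\alpha)=\sum_l\varphi(p_l),
\]
so $x(\alpha)\ge\sum_lx(p_l)$. Applying this to $-x$ gives equality. For a rigid pair $(\alpha,\gamma)$, concatenating such representations of $\alpha$ and $\gamma$ gives one of $\alpha+\gamma$. Thus $x$ is flat.
\end{IEEEproof}

\emph{Step 3: Proof of (ii).} The polyhedron $\{x\in V:x+e\in\bar K\}$ is nonempty and contains no line, so it has a vertex $v$. Let $S=\{\alpha\in\rrrm:(v+e)(\alpha)=0\}$. Since $v$ is a vertex, $x\mapsto x|_S$ is injective on $V$. Put $e_{\min}=\min_{\rrrm}e$, and fix $m\ge q$ with
\begin{equation}
2C_0\|v\|/m<\eta e_{\min}.
\label{eq:m}
\end{equation}
The laws $\mu_\beta*\nu^{*(m-1)}$ and $\mu_0*\nu^{*(m-1)}$ differ, because their Laplace transforms on $\Delta$ differ. Apply Lemma~\ref{lem:sep} to them to obtain $u^*,r,a$, and fix an integer $b\ge2\rho/r$.

Below, $t$ is large and fixed, and $L\to\infty$. A \emph{pin} is the result of applying (A3), with width $L$, to $\lceil tL\rceil$ glued copies of $\cW$. Glue the following at one root; the integers $n,n'$ will be chosen later.
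\begin{itemize}
\item Take $n-1$ attachments of type (A1). Their values and the root's cost vector have sum $Y\sim\nu^{*n}$.
\item Apply (A3), with width $bm$, to a pin glued to $n'$ attachments of type (A1). Here $\varphi_3=Y'+\kappa_3$, where $\kappa_3$ is the value of the pin and $Y'\sim\nu^{*(bm+n')}$.
\item Apply (A3) to three inputs. For $k=1,2$, input $k$ is a pin of value $\kappa_k$, taken with width $m$, and one variable of its block has a fixed label $\beta_k\in\{0,\beta\}$. Thus $\varphi_k=X_k+\kappa_k$ with $X_k\sim\mu_{\beta_k}*\nu^{*(m-1)}$. The last input consists of $\lceil(1+\eta/2)tL/m\rceil$ copies of $\cW$, with width $L$. Let $\varphi_0$ be $m/L$ times its vector from Lemma~\ref{lem:att}.
\end{itemize}

Decoding fails unless all copies of $\cW$ are alive. That event has positive probability, independent of $\beta_1,\beta_2$. Condition on it, and let $\pi(\beta_1,\beta_2)$ be the conditional probability of success. By the law of large numbers and Lemma~\ref{lem:offset}, the pins are alive with probability tending to one, and
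\begin{equation}
\kappa_k\to\cl(d+te)=d+te,\quad \varphi_0\to md+(1+\tfrac\eta2)te
\label{eq:limits}
\end{equation}
in probability.

Put $u=mY+(\cl\varphi_3)/b$, which is almost surely flat whenever the second attachment is alive. By Lemma~\ref{lem:att}, success means that all the attachments are alive and
\[
u+\cl\min(\varphi_0,\varphi_1,\varphi_2)\in K^* .
\]
By (\ref{eq:basic}) and Markov's inequality, $\Pr(X_k(\alpha)<-\eta te(\alpha))\le\exp(-\eta te_{\min})$. So, outside an event of probability at most $2q\exp(-\eta te_{\min})+o(1)$, the pins are alive and $\min(\varphi_0,\varphi_1,\varphi_2)$ satisfies (\ref{eq:range}).

Let $G$ be the event that the second attachment is alive and $u+\varphi_0\in K^*$. Outside the exceptional event, Lemma~\ref{lem:offset} shows that success is equivalent to
\[
G,\qquad u+\varphi_1\in K^*,\qquad u+\varphi_2\in K^* .
\]
Inputs $1$ and $2$, with their blocks, are independent of each other and of $(G,u)$. For fixed $u$, let $F_\gamma(u)$ be the probability that pin $1$ is alive and $u+\varphi_1\in K^*$ when $\beta_1=\gamma$. Then
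\begin{multline}
\pi(\beta,\beta)-\pi(\beta,0)-\pi(0,\beta)+\pi(0,0)\\
\ge\E\big[1_G(F_\beta(u)-F_0(u))^2\big]\\-8q\exp(-\eta te_{\min})-o(1).
\label{eq:square}
\end{multline}

To bound the mean square, put $T=(1+1/b)t\le2t$ and
\[
\xi=mY+d+(Y'+d)/b-Tv-u^* .
\]
Let $G'$ be the event that $\|Y-Tv/m\|<\rho$ and $\|\xi\|<r/2$. Given the first inequality, the second asks that $Y'$ lie in a ball of radius $br/2\ge\rho$, whose center lies in $V$ and is bounded independently of $t$. If $Y$ and $Y'$ had the laws $\tilde\nu^{*\lceil T\|v\|/m\rceil}$ and $\nu^{*bm}*\tilde\nu$, Lemma~\ref{lem:reach} would give
\begin{equation}
\Pr(G')\ge c_1\exp(-2C_0\|v\|t/m),
\label{eq:good}
\end{equation}
with $c_1>0$ independent of $t$. These laws are mixtures over $n$ and $n'$. So we may choose $n,n'$, depending on $t$ but not on $L$, for which (\ref{eq:good}) holds.

On $G'$, the vector $Y'\in V$ is bounded independently of $t$. For large $t$, (\ref{eq:limits}) and Lemma~\ref{lem:offset} therefore give $\cl\varphi_3\to Y'+d+te$, and so
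\[
u+\kappa_1\to T(v+e)+u^*+\xi .
\]
The limit of $u+\varphi_0$ exceeds this by $(m-1)d+\eta te/2$, and hence lies in $K$ for large $t$. Thus $\Pr(G'\setminus G)\to0$.

The vector $v+e$ vanishes on $S$ and is positive on $\rrrm\setminus S$. For large $t$, the coordinates outside $S$ therefore change $F_\beta(u)$ and $F_0(u)$ by less than $a/8$. Since $\|\xi\|<r/2$, these two numbers lie within $a/4$ of the respective intervals of Lemma~\ref{lem:sep}, except on a part of $G'$ of vanishing probability. The mean square in (\ref{eq:square}) is thus at least $(a^2/4)\Pr(G')-o(1)$.

By (\ref{eq:m}) and (\ref{eq:good}), the right side of (\ref{eq:square}) is positive when first $t$ and then $L$ is large. So the error probability is not constant in the labels, under either convention. Lemma~\ref{lem:labels} now proves (ii).

\medskip
\emph{Step 4: Proof of (iii).} Let $\rrr$ be a field of characteristic $p$, with primitive element $\omega$. By Step 3, there are a matrix $\cH_0$ and words $\bbeta,\bbeta'$ which give different probabilities for the existence of a point of negative cost.

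Take $J$ copies of $\cH_0$, all labeled by $\bbeta$ or all by $\bbeta'$. Add a block $h_1,\dots,h_{\lfloor\tau J\rfloor}$ with labels $0$, and the check $h_1=h_2\omega$. For every variable $x$ of every copy, add the check $x=h_1-h_2$.

Near the zero point, the polytope coincides with a cone. Its coordinates are the nonnegative weights of the nonzero symbols and nonzero local codewords, subject only to the marginal equations. Decoding succeeds exactly when the cost is positive on all nonzero points of this cone.

In the cone, every $h_i$ gives one common weight $\lambda$ to all nonzero symbols, and every other variable has total weight at most $2q\lambda$. So $\lambda=0$ forces the zero point, and we may normalize $\lambda=1$. The copies are then optimized separately. Let $\psi$ be the least cost of one copy under $\bbeta$, and $\psi'$ that under $\bbeta'$.

Any sufficiently small weight vector $f_x$ is compatible with the check $x=h_1-h_2$. To see this, give weight $f_x(\alpha)/p$ to each triple $(\alpha,(k+1)\alpha,k\alpha)$ with $0\le k<p$, and complete the marginals of $h_1,h_2$ by triples $(0,\gamma,\gamma)$. Hence $\psi\le0$, and $\psi<0$ exactly when $\cH_0$ has a point of negative cost. The laws of $\psi$ and $\psi'$ therefore differ.

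Both $-\psi$ and $-\psi'$ are at most $2q$ times the sum of the negative parts of the costs in one copy. By (\ref{eq:basic}), $\Lambda_\psi$ and $\Lambda_{\psi'}$ are finite and analytic near $0$, and they are distinct. Let $Z=\langle\one,X\rangle$ with $X\sim\mu_0$, so that $\E Z>0$. After exchanging $\bbeta$ and $\bbeta'$ if necessary, some small $\theta>0$ satisfies
\[
\Lambda_Z'(\theta)<0,\qquad 0\le\Lambda_\psi(\theta)<\Lambda_{\psi'}(\theta).
\]
Then $\psi'\le0$ is not almost surely zero, so $\Lambda_{\psi'}'(\theta)>0$.

The two error probabilities are $\Pr(\Sigma_J(\psi)\le0)$ and $\Pr(\Sigma_J(\psi')\le0)$. By Lemma~\ref{lem:ld}, their ratio tends to zero for a suitable $\tau$. Lemma~\ref{lem:labels} transfers this to codewords, which proves (iii).

\subsection{Proof under sum-product decoding}
We build graphs from variables called \emph{probes} and \emph{sources}. A \emph{link} from a probe $v_0$ to a source $v_N$ has a unit \emph{multiplier} $\lambda$ and a \emph{multiplicity} $\ell\ge1$. It consists of new variables $v_1,\dots,v_{N-1},z$ and the checks
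\[
v_1=v_0\lambda+z,\quad v_2=v_1,\quad\dots,\quad v_N=v_{N-1},
\]
the last of which is repeated $\ell$ times. Each source, and each variable $z$, is also joined by equality checks to $L$ new variables of degree one, called its \emph{guards}.

Any choice of source labels extends to a codeword. Give the probes the value $0$, give the new variables of each link the value of its source, and let each guard copy its neighbor.

\begin{lemma}\label{lem:sp}
The belief $g$ of a probe depends only on the cost vectors of the probe, of the variables $v_1,\dots,v_N,z$ on its own links, and of the guards of these $z$. As $L\to\infty$, almost surely,
\begin{equation}
\log\frac{g(0)}{g(\alpha)}\to\zeta(\alpha)+\sum_{\text{links}}\ell\,X_{v_N}(\alpha\lambda),
\label{eq:probe}
\end{equation}
where $\zeta$ is independent of the sources' cost vectors and does not depend on the multiplicities. Moreover, with probability tending to one, all variables other than probes are decided correctly.
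\end{lemma}
\begin{IEEEproof}
Normalize messages and beliefs to equal $1$ at $0$. Call them \emph{sharp} if they almost surely tend to $0$ on $\rrrm$. By (\ref{eq:basic}) and the strong law, the product of the messages from the guards of a variable is sharp.

By induction on the iteration, all messages on link edges stay almost surely bounded as $L\to\infty$. At a check, this uses the fact that the unnormalized outgoing value at $0$ is at least $1$. From iteration $2$ onwards, the messages sent into links by sources and by the variables $z$ are therefore sharp.

So $v_l$, for $1\le l<N$, receives a sharp message from iteration $N-l+1$ onwards, and its belief is sharp. The beliefs of the sources and of the $z$ are also sharp. Since $N\ge2$, all guards of one variable have the same belief, namely the product of all their channel messages and a bounded factor. This too is sharp.

At iteration $1$ a source sends only its channel message. Following the link, the message which $v_1$ sends towards the probe at iteration $N$ is exactly $\exp(-\sum_{l=1}^{N-1}X_{v_l}-\ell X_{v_N})$. The message from $z$ involves only $z$ and its guards, and is sharp. This gives (\ref{eq:probe}), with $\zeta(\alpha)=X_{v_0}(\alpha)+\sum_{\text{links}}\sum_{l=1}^{N-1}X_{v_l}(\alpha\lambda)$.
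\end{IEEEproof}

\emph{Proof of (ii).} Apply Lemma~\ref{lem:sep} to $\mu_\beta$ and $\mu_0$ with $S=\rrrm$, and fix an integer $b\ge2\rho/r$. By Lemma~\ref{lem:reach}, there is a finite set of labeled sources whose total cost vector $Y$ satisfies $\|Y/b-u^*\|<r/2$ on an event $G$ of positive probability.

Link two probes to each of these shared sources with multiplicity $M$. For $k=1,2$, also link probe $k$, with multiplicity $Mb$, to a private source with label $\beta_k\in\{0,\beta\}$ and cost vector $X_k$. All multipliers are $1$.

Given the cost vectors of the shared sources, the decisions at the two probes are independent. Let $F_\gamma$ be the conditional probability that a probe with private label $\gamma$ is correct. By Lemma~\ref{lem:sp}, the probabilities $\pi(\beta_1,\beta_2)$ of correct decoding satisfy
\begin{multline*}
\pi(\beta,\beta)-\pi(\beta,0)-\pi(0,\beta)+\pi(0,0)\\
=\E(F_\beta-F_0)^2+o(1)\qquad(L\to\infty).
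\end{multline*}
The limit (\ref{eq:probe}), divided by $Mb$, is $X_k+Y/b+\zeta/(Mb)$. Fix $M$ so large that $\Pr(\|\zeta\|/(Mb)\ge r/4)\le a/4$ for both labels. On $G$, all limit points of $F_\beta$ and $F_0$ are then within $a/4$ of the respective intervals of Lemma~\ref{lem:sep}. By Fatou's lemma, the lower limit of the mean square is at least $(a^2/4)\Pr(G)>0$. For large $L$ the four codewords thus do not all have the same error probability, which proves (ii).

\medskip
\emph{Proof of (iii).} Let $\rrr$ be a field. For $s\in\Delta$ and $\alpha\ne0$, define $s^\alpha\in\Delta$ by $s^\alpha(\alpha\lambda)=s(\lambda)$. At a nonzero vertex $s$ of $\Delta$, (\ref{eq:basic}) and strict convexity give $\Lambda_\gamma(s)=0>\Lambda_\gamma(s/2)$. Also, the zeros of the analytic function $\Lambda_\beta-\Lambda_0$ are nowhere dense in $\Delta$. So there is a rational interior point $s$, near such a vertex, with
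\begin{equation}
\Lambda_\gamma(s^\alpha)>\Lambda_\gamma(s^\alpha/2),\qquad \Lambda_\beta(s^\alpha)\ne\Lambda_0(s^\alpha)
\label{eq:s}
\end{equation}
for all $\alpha\ne0$ and $\gamma\in\{0,\beta\}$.

For a pair of sources with labels $\beta_1,\beta_2\in\{0,\beta\}$, put $A_\alpha=\langle s^\alpha,X_1+X_2\rangle$. By (\ref{eq:s}) and convexity, $\Lambda_{A_\alpha}'(1)>0$. Let
\[
h(\beta_1,\beta_2)=\max_{\alpha\ne0}\big(\Lambda_{\beta_1}(s^\alpha)+\Lambda_{\beta_2}(s^\alpha)\big)=\max_{\alpha\ne0}\Lambda_{A_\alpha}(1).
\]
If $h(0,0)=h(\beta,\beta)$, then by (\ref{eq:s}) no $\alpha$ attains both maxima, so $h(0,\beta)$ is strictly smaller. In every case, two label pairs have different values of $h$.

Let $A$ be a maximizing variable for the pair with the larger value, and let the $A_\alpha$ now refer to the other pair. Let $Z=\sigma\langle\one,X\rangle$, where $X\sim\mu_0$ and the rational $\sigma\in(0,1/q)$ is so small that $\Lambda_Z'(1)<0$. Take $\tau$ from Lemma~\ref{lem:ld} with $\theta=1$.

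Use one probe, $J$ pairs of sources, and $\lfloor\tau J\rfloor$ further sources with label $0$. For every multiplier $\lambda\ne0$, link the probe to each paired source with multiplicity $Ms(\lambda)$, and to each further source with multiplicity $M\sigma$. Here $M$ clears all denominators. Let $\bc$ and $\bc'$ be the codewords in which all pairs carry the labels with the smaller and the larger value of $h$, respectively.

Divide (\ref{eq:probe}) by $M$. Taking $M$ large, and then $L$ large, we obtain up to arbitrarily small additive errors
\begin{align*}
\Pr(\Err\,|\,\bc)&\le\textstyle\sum_{\alpha\ne0}\Pr(\Sigma_J(A_\alpha)\le0),\\
\Pr(\Err\,|\,\bc')&\ge\Pr(\Sigma_J(A)<0).
\end{align*}
By Lemma~\ref{lem:ld} the ratio can be made arbitrarily small. This proves (iii), and with it Theorem~\ref{thm:main}.

\subsection{Remarks on the hypotheses}
Part (iii) does not extend to all rings. Let $\rrr=\mathbb{F}_2\times\mathbb{F}_2$. For $y=2,1,-1,-2$, let $p_1(y|0)=0.4,0.3,0.2,0.1$ and $\chi(y)=1,-3,3,-1$, respectively. Put $p_1(y|1)=p_1(-y|0)$ and
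\[
p(y,y'|\alpha,\alpha')=p_1(y|\alpha)p_1(y'|\alpha')\big(1+\tfrac1{10}\chi(y)\chi(y')\big).
\]
Since $\chi$ has mean zero under both inputs, this is a regular channel, and both of its marginals are the symmetric channel $p_1$. The cost vector determines $((-1)^\alpha y,(-1)^{\alpha'}y')$. The product of the values of $\chi$ at these two points has a mean of sign $(-1)^{\alpha+\alpha'}$, so the symmetry condition fails.

However, costs add over the two components and checks act componentwise. Either decoder therefore fails exactly when one of two binary decoders fails. By (i), their error probabilities $P_1,P_2$ do not depend on the codeword. Since $\max(P_1,P_2)\le\Pr(\Err\,|\,\bc)\le P_1+P_2$, the error probabilities of any two codewords are within a factor of two.

The assumption of nonzero divergences cannot be dropped from (ii). Over $\mathbb{Z}_4$, let $p(\cdot|\alpha)$ depend only on $\alpha\bmod 2$. Every nonzero code contains a nonzero word with entries in $\{0,2\}$, and this word always produces a tie. All its codewords then have error probability one, whether or not the channel is symmetric.

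\section{Application: Two-Dimensional Modulation Mappings}
Let $\mathcal{M}:\rrr\to\mathbb{C}$ be injective. On input $\beta$, the receiver observes $(h,\,h\mathcal{M}(\beta)+z)$. Here $z$ is circular complex Gaussian noise of variance $N_0$, and $h$ is an independent gain with $0<\E|h|^2<\infty$; both are drawn afresh for each symbol. This covers the AWGN channel and memoryless coherent flat fading. It was shown in \cite{Flanagan} that the natural PSK mapping of a ring with cyclic additive group gives codeword-independent performance. There is only one other possibility.

\begin{corollary}
On this channel, under LP decoding or SP decoding with fixed $N\ge2$, performance is codeword-independent for every $\cH$ if and only if one of the following holds.
\begin{enumerate}
\item[1)] $(\rrr,+)$ is cyclic, and $\mathcal{M}(k\gamma)=z_0+z_1\exp(2\pi\imath k/q)$ for some generator $\gamma$ and constants $z_0$ and $z_1\ne0$.
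\item[2)] $(\rrr,+)\cong\mathbb{Z}_2^2$, and the four signals are the corners of a rectangle.
\end{enumerate}
In particular, over $GF(q)$ with $q>4$ not prime, the conclusion of Theorem~\ref{thm:main}(iii) holds for every injective mapping $\mathcal{M}$.
\end{corollary}
\begin{IEEEproof}
Put $D_\alpha=\mathcal{M}(\beta+\alpha)-\mathcal{M}(\beta)$. Given $h$, the cost vector is Gaussian, with means $|h|^2|D_\alpha|^2/N_0$ and covariances $2|h|^2\operatorname{Re}(D_\alpha\bar D_\gamma)/N_0$. So the channel is regular. By comparing means, the symmetry condition forces every $|D_\alpha|$ to be independent of $\beta$. The converse follows by polarization. The symmetry condition therefore says that $\mathcal{M}$ is a matched labeling in the sense of Loeliger \cite{Loeliger}.

As in \cite{Loeliger}, move the centroid to $0$. The translations of $\rrr$ then extend to an abelian group of $q$ orthogonal maps of the real span of the signals, and the signals form one orbit. If the span is a line, then $q=2$ and 1) holds. Otherwise the group either consists of rotations, which gives 1), or contains a reflection. In the latter case it lies in the centralizer of that reflection, which is isomorphic to $\mathbb{Z}_2^2$, and this gives 2).

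Conversely, 1) is clearly matched. So is 2) under any labeling, because every permutation of $\mathbb{Z}_2^2$ is affine. The result now follows from Theorem~\ref{thm:main}.
\end{IEEEproof}

\end{document}
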